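# On Nearly 1/n Convergence Rates for FDC and IPA Derivative Estimators in Simulations with Linear Branching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that finite differences with common random numbers (FDC) can converge faster than the rate $O(n^{-1/2})$ established by L'Ecuyer and Perron, with no additional simulation runs. The $n$ replications are driven by three random arithmetic progressions of uniform sequences, and the median of the three averages is returned. Under their assumptions, and provided the infinitesimal perturbation analysis (IPA) estimator exists almost surely, the root mean square error becomes $o(n^{-1/2})$. It is $O(n^{-1+\epsilon})$ for every $\epsilon>0$ if, in addition, the sample derivative is computed by a program that branches only on affine functions of the uniforms, has regular outputs on each branch (for instance affine outputs of at most geometric growth), and takes a number of steps whose exponential moments are all bounded uniformly in the parameter. The number of uniforms need not be bounded. If the cost itself is computed by such a program, it may be discontinuous in the parameter: when its expectation has $\beta\ge2$ continuous derivatives, a suitable difference formula gives $O(n^{-1+1/\beta+\epsilon})$. The exponents $1$ and $1-1/\beta$ are optimal in the worst case, even among sequential procedures. We verify the conditions for some queues and discrete-event systems whose variates are generated by comparisons rather than by inversion.

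**Keywords:** Simulation; derivative estimation; common random numbers; quasi-Monte Carlo; median of means

**Résumé**

Nous améliorons le taux $O(n^{-1/2})$ des différences finies avec valeurs aléatoires communes, en prenant la médiane de trois moyennes calculées le long de progressions arithmétiques aléatoires. Sous les hypothèses de L'Ecuyer et Perron, et si la dérivée trajectorielle existe presque sûrement, le taux devient $o(n^{-1/2})$. Il atteint $O(n^{-1+\epsilon})$ si, de plus, cette dérivée est calculée par un programme à tests affines et à sorties régulières, dont le nombre d'étapes a tous ses moments exponentiels bornés uniformément en le paramètre. L'exposant 1 est optimal en pire cas.

## 1. Introduction

Infinitesimal perturbation analysis (IPA) and finite differences with common random numbers (FDC) are two standard ways of estimating the derivative of an expectation by simulation. L'Ecuyer and Perron (1990, Theorem 2) proved that, under the usual sufficient conditions for IPA and for a twice continuously differentiable expectation, FDC with $n$ independent replications attains the rate $O(n^{-1/2})$ of IPA. Glasserman and Yao (1992) give related variance bounds. For costs that jump with the parameter, the classical rate of central FDC is $O(n^{-2/5})$ (Glynn 1989).

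Faster rates call for dependent replications, as in randomized quasi-Monte Carlo. The difficulty is that the sample derivative of a discrete-event system typically jumps when two events change order. With $s$ uniforms per run, scrambled nets give $o(n^{-1/2})$ for every square-integrable function (Owen 1997). For discontinuous integrands, He and Wang (2015) obtain $O(n^{-1/2-1/(4s-2)+\epsilon})$, and He (2019) obtains the same order for a sensitivity estimator. This gain vanishes as $s$ grows. Rates near $1/n$ are known in fixed dimension when the jumps are parallel to the axes (He 2017a) or can be removed by conditioning (He 2017b). The closest precedent for our work is due to Colzani, Gigante and Travaglini (2011, Theorem 4). Given finitely many hyperplanes in $\mathbb R^s$, they show that some lattice rule measures convex polyhedra with facets parallel to these hyperplanes with error $O(n^{-1}\ln^s n)$.

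Our aim is to obtain a rate near $1/n$ for FDC itself, with no bound on the number of uniforms or events, no conditional expectation to compute, and no knowledge of where the jumps lie. We keep the difference quotient and change only how the replications are sampled and combined. The main structural condition is that the program branches on affine functions of its uniforms. Event lists have this property once the variates are generated piecewise linearly, because they compare sums of variates. If the sample paths satisfy the IPA conditions and the length of a run has all exponential moments, the rate is $O(n^{-1+\epsilon})$. Without the IPA conditions, central differences still give $O(n^{-2/3+\epsilon})$ when the expectation is three times continuously differentiable.

Several ingredients are borrowed. Pairwise independent arithmetic progressions appear in Chor and Goldreich (1989), and Colzani (2023) studies sums along such progressions by Fourier methods. Medians of randomized rules were developed by Goda and L'Ecuyer (2022), Pan and Owen (2023), and Goda and Krieg (2024); a version for Kronecker sequences is in arXiv:2612.28416. Treating a polyhedron one half-space at a time by M. Riesz's theorem is classical in harmonic analysis (Stein 1970, Chapter IV). We use that device to show that each step of a program multiplies a suitable Fourier norm by at most a constant. This allows runs of unbounded length, and the resulting bound passes from IPA to FDC uniformly in the difference interval.

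Section 2 defines the estimators. Section 3 states the conditions and proves the rates, and Section 4 gives lower bounds. Section 5 verifies the conditions for versions of the examples of L'Ecuyer and Perron and for systems with a random number of events. [We write $\chi(x)=\exp(2\pi\mathrm i x)$, and $I(\cdot)$ for an indicator. The letter $C$ denotes constants that may change from line to line.]

## 2. IPA and FDC estimation with dependent replications

Let $\Omega=[0,1)^{\mathbb N}$, and let $P$ be the law under which the coordinates of $\omega=(u_1,u_2,\ldots)$ are independent and uniform. A run at parameter value $\theta$ returns an integrable cost $h(\theta,\omega)$. The parameter ranges over an open interval $\Upsilon$ containing $\theta_0$, and the target is $\alpha'(\theta_0)$, where

$$\alpha(\theta)=E[h(\theta,\omega)].\tag{1}$$

We write $h'(\theta,\omega)$ for the derivative in $\theta$, set to $0$ where it does not exist.

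For an integer $\beta\ge2$, a *difference formula of index* $\beta$ is a finite list of real pairs $(a_j,b_j)$ such that

$$\sum_j a_jb_j^{\,l}=I(l=1),\qquad l=0,\ldots,\beta-1.\tag{2}$$

Such coefficients exist for any $\beta$ distinct nodes $b_j$, since (2) is then a Vandermonde system. The forward difference has index 2 and the central difference has index 3. One FDC replication with interval $c>0$ is

$$\psi_c(\omega)=\frac1c\sum_j a_j\,h(\theta_0+b_jc,\omega),\tag{3}$$

where $c$ is small enough for all the nodes to lie in $\Upsilon$. If $\alpha$ is $\beta$ times continuously differentiable, Taylor's formula gives, for small $c$,

$$|E[\psi_c]-\alpha'(\theta_0)|\le Cc^{\beta-1}.\tag{4}$$

The usual estimators average $\psi_c$ or $h'(\theta_0,\cdot)$ over independent sample points. Instead, draw two independent points $v,z$ from $P$ and, for a function $f$ on $\Omega$, put

$$Q_m(f)=\frac1m\sum_{l=1}^m f(v+lz),\tag{5}$$

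with addition modulo 1 in each coordinate. Every point $v+lz$ has law $P$, so every run is an ordinary simulation run. The coordinates of $v$ and $z$ can be generated when they are first needed.

For $n\ge3$, let $m=\lfloor n/3\rfloor$, and let $M_n(f)$ be the median of three independent copies of $Q_m(f)$. Our IPA and FDC estimators are

$$Z_n^{\rm P}=M_n(h'(\theta_0,\cdot)),\qquad Z_n^{\rm D}=M_n(\psi_{c_n}).\tag{6}$$

Each uses at most $n$ replications. We shall see that $Q_m(f)$ has variance exactly $\mathrm{Var}(f)/m$, so averaging the three copies would gain nothing over independent sampling. The median removes the rare large errors that account for this variance.

## 3. Branching conditions and convergence rates

Let $R_n^{\rm P}$ and $R_n^{\rm D}$ be the mean square errors of (6) as estimators of $\alpha'(\theta_0)$. By the *convergence rate* we mean the order of their square roots.

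ASSUMPTION A1. There is a random variable $\Gamma$ with $E[\Gamma^2]<\infty$ such that, for almost every $\omega$, the function $h(\cdot,\omega)$ is Lipschitz on $\Upsilon$ with constant $\Gamma(\omega)$ and is differentiable at $\theta_0$. ∎

Assumption A1(2) of L'Ecuyer and Perron asks for continuous paths, differentiable outside a countable set, with derivative bounded by a square-integrable variable. It implies our Lipschitz condition by the mean value inequality. Differentiability at $\theta_0$ says that the IPA estimator exists, as is implicit in their Theorem 1.

We describe a program by a *linear tree*. This is a rooted tree, possibly infinite, with three kinds of nodes:

- A *read* node reads a specified coordinate of $\omega$ and has one child.
- A *test* node has two children. It selects one according to whether a specified affine function of the coordinates already read is positive or not.
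- A *leaf* returns a function of the coordinates read.

Depth counts both reads and tests. The *cell* of a leaf is the set of $\omega$ that lead to it. A leaf has *size* at most $W$ if, on its cell, its output can be written as

$$\sum_\nu w_\nu\,\chi(\xi_\nu\cdot x),\qquad \sum_\nu|w_\nu|\le W,\tag{7}$$

where $x$ is the vector of coordinates read, the sum is countable, and the $\xi_\nu$ are arbitrary real vectors.

Bounds on size add under sums and multiply under products. Moreover, if an affine function $\ell$ maps the cell into a compact interval of length $a>0$, on which $g$ is continuously differentiable, then

$$g(\ell(x))\ \text{ has size at most }\ \sup|g|+a\sup|g'|.\tag{8}$$

To see this, extend $g$ by reflection to a continuous function of period $2a$, with Fourier coefficients $g_\nu$. Parseval's identity gives $\sum_\nu(\pi\nu/a)^2|g_\nu|^2\le\sup|g'|^2$. The Cauchy–Schwarz inequality then gives $\sum_{\nu\ne0}|g_\nu|\le a\sup|g'|$, and (8) follows. In particular, an affine output bounded by $W$ in absolute value on its cell has size at most $3W$.

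The next assumption concerns a family $\mathcal F$ of square-integrable functions on $\Omega$ and has a parameter $\lambda\ge0$.

ASSUMPTION A2($\lambda$). There are constants $B>0$ and $D\ge1$ with the following property. For each $f\in\mathcal F$ and each integer $k\ge0$, some function $f_k$, computed by a linear tree of depth at most $k$ with leaves of size at most $BD^k$, satisfies $\|f-f_k\|_2\le Be^{-\lambda k}$. We say that A2($\infty$) holds if A2($\lambda$) holds for every $\lambda$, with $D$ independent of $\lambda$. ∎

The trees serve only in the analysis; the estimators do not use them. In the examples we check A2 as follows.

LEMMA 1. *Suppose that each $f\in\mathcal F$ agrees almost surely with the output of a linear tree whose leaves at depth $k$ have size at most $BD^k$, where $B$ and $D\ge1$ do not depend on $f$. Let $T$ be the depth of the leaf reached. If $\sup_{f\in\mathcal F}E[e^{\mu T}]<\infty$ for every $\mu>0$, then* A2($\infty$) *holds.*

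PROOF. Cut the tree at depth $k$ and return $0$ on the unfinished branches. This computes $f_k=f\,I(T\le k)$. Since $|f|\le BD^T$, we have $\|f-f_k\|_2^2\le B^2e^{-2\lambda k}E[(De^\lambda)^{2T}]$. ∎

Our analysis rests on the seminorm

$$\rho_m(f)=E\,|Q_m(f)-E[f]|.$$

The functions $\chi(\kappa\cdot\omega)$, where $\kappa$ runs over the integer sequences with finitely many nonzero terms, form an orthonormal basis of $L^2(P)$. Let $\hat f(\kappa)$ be the coefficients of $f$ in this basis, and $\|\hat f\|_q=(\sum_\kappa|\hat f(\kappa)|^q)^{1/q}$. From now on, $r>2$ and $q=r/(r-1)\in(1,2)$.

LEMMA 2. *For $f\in L^2(P)$ and any real number $y$,*

$$E[(M_n(f)-y)^2]\le3\,\big(\rho_m(f)+|E[f]-y|\big)^2.\tag{9}$$

*Furthermore,*

$$\rho_m(f)\le m^{-1/2}\|f\|_2\qquad\text{and}\qquad\rho_m(f)\le r\,m^{-1/q}\|\hat f\|_q.\tag{10}$$

PROOF. If $x$ is the median of $x_1,x_2,x_3$, at least two of the $|x_j|$ are at least $|x|$. Hence $x^2\le|x_1x_2|+|x_1x_3|+|x_2x_3|$. Apply this to three independent copies of $Q_m(f)-y$ and take expectations to get (9).

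Let $d_m(x)=m^{-1}\sum_{l=1}^m\chi(lx)$. For fixed $z$, Parseval's identity in $v$ gives

$$E\big[|Q_m(f)-E[f]|^2\mid z\big]=\sum_{\kappa\ne0}|\hat f(\kappa)|^2\,|d_m(\kappa\cdot z)|^2.\tag{11}$$

For $\kappa\ne0$, the variable $\kappa\cdot z$ is uniform modulo 1. Since $\int_0^1|d_m|^2=1/m$, the variance of $Q_m(f)$ is $\mathrm{Var}(f)/m$. This proves the first bound in (10).

For $|x|\le1/2$ we have $|d_m(x)|\le\min(1,1/(2m|x|))$, and

$$\int_{\mathbb R}\min\Big(1,\frac1{2m|x|}\Big)^q dx=\frac rm.\tag{12}$$

Apply Jensen's inequality to (11), and then the subadditivity of $x\mapsto x^{q/2}$. This gives

$$\rho_m(f)^q\le E\Big[\Big(\sum_{\kappa\ne0}|\hat f(\kappa)|^2|d_m(\kappa\cdot z)|^2\Big)^{q/2}\Big]\le\sum_{\kappa\ne0}|\hat f(\kappa)|^q\,E|d_m(\kappa\cdot z)|^q\le\frac rm\|\hat f\|_q^q.$$

The second bound follows because $r^{1/q}\le r$. ∎

The following estimate is the key step. It does not depend on the positions or directions of the hyperplanes.

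LEMMA 3. *If $f$ is computed by a linear tree of depth at most $k$, with leaves of size at most $W$, then $\|\hat f\|_q\le(4r)^kW$.*

PROOF. There are at most $2^k$ leaves. Consider one whose path reads $s$ distinct coordinates and makes $p$ tests, so that $s+p\le k$. By (7) and the triangle inequality, it suffices to prove $\|\hat F\|_q\le(2r)^{s+p}$ for

$$F(x)=\chi(\xi\cdot x)\,I(x\in[0,1)^s)\prod_{j=1}^pI(x\in H_j),\qquad x\in\mathbb R^s,$$

where the $H_j$ are half-spaces. A test of a constant function can be dropped or makes the cell empty, and the case $s=0$ is trivial.

Write $\tilde G(y)=\int_{\mathbb R^s}G(x)\chi(-y\cdot x)\,dx$ for the Fourier transform. The coefficients of $F$, viewed as a function on $\Omega$, are the values $\tilde F(\kappa)$ for $\kappa\in\mathbb Z^s$, together with zeros. We first bound $\tilde F$ in $L^q(\mathbb R^s)$ and then pass to these values.

M. Riesz's theorem, with the constant of Pichorides (1972), states that the Hilbert transform $\mathcal H$ satisfies $\|\mathcal Hg\|_{L^q}\le\cot(\pi/(2r))\|g\|_{L^q}$ for real $g\in L^q(\mathbb R)$. Splitting into real and imaginary parts gives $\|\mathcal Hg\|_{L^q}\le2r\|g\|_{L^q}$ for complex $g$.

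Let $G$ be bounded with compact support. The transform of $G(x)I(x_1>0)$ is $(\tilde G-\mathrm i\,\mathcal H_1\tilde G)/2$, where $\mathcal H_1$ acts on the first variable. By Fubini's theorem, its $L^q$ norm is at most $\frac12(1+2r)\|\tilde G\|_{L^q}$. Rotations and translations of $G$ leave $\|\tilde G\|_{L^q}$ unchanged. Therefore, for every half-space $H$,

$$\big\|\widetilde{G\,I_H}\big\|_{L^q}\le2r\,\|\tilde G\|_{L^q}.\tag{13}$$

Let $\mathrm{sinc}(y)=\sin(\pi y)/(\pi y)$. The transform of $\chi(\xi\cdot x)I(x\in[0,1)^s)$ has modulus $\prod_j|\mathrm{sinc}(y_j-\xi_j)|$. By (12) with $m=1$, its $L^q$ norm is at most $r^s$. Applying (13) $p$ times gives

$$\|\tilde F\|_{L^q}\le r^s(2r)^p.\tag{14}$$

Let $\eta_0$ be the convolution of the indicators of $[-1/2,3/2]$ and $[-1/2,1/2]$, and let $\eta(x)=\prod_j\eta_0(x_j)$. Then $\eta=1$ on $[0,1]^s$, so $\tilde F=\tilde F*\tilde\eta$ everywhere. Also, $|\tilde\eta_0|\le2\,\mathrm{sinc}^2$, and $\sum_{l\in\mathbb Z}\mathrm{sinc}^2(l-y)=1$ for all $y$ by Parseval's identity. Hence $\sum_\kappa|\tilde\eta(\kappa-y)|\le2^s$ for all $y$, and $\int|\tilde\eta|\le2^s$. Hölder's inequality now yields

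$$\sum_{\kappa\in\mathbb Z^s}|\tilde F(\kappa)|^q\le2^{s(q-1)}\sum_{\kappa\in\mathbb Z^s}\int|\tilde F(y)|^q\,|\tilde\eta(\kappa-y)|\,dy\le2^{sq}\,\|\tilde F\|_{L^q}^q.$$

With (14), this gives $\|\hat F\|_q\le(2r)^{s+p}$. ∎

Under A2($\lambda$), fix any $r>2$ and define

$$\gamma=\frac12+\Big(\frac12-\frac1r\Big)\frac{\lambda}{\lambda+\ln(4rD)}.\tag{15}$$

Thus $1/2<\gamma<1$ whenever $\lambda>0$. Under A2($\infty$), we can bring $\gamma$ arbitrarily close to 1 by taking first $r$ and then $\lambda$ large.

LEMMA 4. *For every $f\in L^2(P)$, $m^{1/2}\rho_m(f)\to0$. If $\mathcal F$ satisfies* A2($\lambda$), *then for all $m\ge1$,*

$$\sup_{f\in\mathcal F}\rho_m(f)\le(r+e^\lambda)B\,m^{-\gamma}.\tag{16}$$

PROOF. Let $g$ be a trigonometric polynomial. By (10) with $r=4$,

$$m^{1/2}\rho_m(f)\le\|f-g\|_2+4m^{-1/4}\|\hat g\|_{4/3}.$$

Such polynomials are dense in $L^2(P)$, which proves the first claim.

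For the second, apply (10) to $f_k$ and to $f-f_k$, and use Lemma 3:

$$\rho_m(f)\le rB(4rD)^km^{-1/q}+Be^{-\lambda k}m^{-1/2}.$$

The number $x=(1/2-1/r)(\ln m)/(\lambda+\ln(4rD))$ satisfies $(4rD)^xm^{-1/q}=e^{-\lambda x}m^{-1/2}=m^{-\gamma}$. Taking $k=\lfloor x\rfloor$ gives (16). ∎

THEOREM 1. *Under* A1, $R_n^{\rm P}\in o(1/n)$. *If the function $h'(\theta_0,\cdot)$ also satisfies* A2($\lambda$), *the convergence rate of $Z_n^{\rm P}$ is in $O(n^{-\gamma})$. If it satisfies* A2($\infty$), *the rate is in $O(n^{-1+\epsilon})$ for every $\epsilon>0$.*

PROOF. By A1 and dominated convergence, $h'(\theta_0,\cdot)$ is square-integrable with mean $\alpha'(\theta_0)$. Apply (9) and Lemma 4. ∎

We now come to the main result. Parts (a) and (b) show that FDC keeps pace with the improved IPA rates. Part (c) also covers costs for which IPA fails.

THEOREM 2. *Let $\alpha$ be $\beta$ times continuously differentiable in $\Upsilon$, where $\beta\ge2$, and use a difference formula of index $\beta$.*

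*a) If* A1 *holds and $c_n^{\beta-1}\in o(n^{-1/2})$, then $R_n^{\rm D}\in o(1/n)$.*

*b) If* A1 *holds, the family $\{h'(\theta,\cdot):\theta\in\Upsilon\}$ satisfies* A2($\lambda$), *and $c_n^{\beta-1}\in O(1/n)$, then the convergence rate of $Z_n^{\rm D}$ is in $O(n^{-\gamma})$. If this family satisfies* A2($\infty$), *the rate is in $O(n^{-1+\epsilon})$ for every $\epsilon>0$.*

*c) Whether or not* A1 *holds, if the family $\{h(\theta,\cdot):\theta\in\Upsilon\}$ satisfies* A2($\lambda$) *and $c_n=n^{-\gamma/\beta}$, then the rate is in $O(n^{-\gamma(1-1/\beta)})$. If this family satisfies* A2($\infty$) *and $c_n=n^{-1/\beta}$, the rate is in $O(n^{-1+1/\beta+\epsilon})$ for every $\epsilon>0$.*

PROOF. In all cases $c_n\to0$. By (4) and (9), for large $n$,

$$(R_n^{\rm D})^{1/2}\le\sqrt3\,\big(\rho_m(\psi_{c_n})+Cc_n^{\beta-1}\big).\tag{17}$$

Put $C_1=\sum_j|a_jb_j|$. Under A1, the identities $\sum_ja_j=0$ and $\sum_ja_jb_j=1$ imply that, almost surely, $|\psi_c|\le C_1\Gamma$ and $\psi_c\to h'(\theta_0,\cdot)$ as $c\to0$. The convergence therefore holds in $L^2(P)$. By (10) and Lemma 4,

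$$m^{1/2}\rho_m(\psi_{c_n})\le m^{1/2}\rho_m(h'(\theta_0,\cdot))+\|\psi_{c_n}-h'(\theta_0,\cdot)\|_2\to0.$$

With (17), this proves (a).

Lipschitz paths are absolutely continuous, so under A1 we have almost surely

$$\psi_c(\omega)=\frac1c\sum_ja_j\int_{\theta_0}^{\theta_0+b_jc}h'(\theta,\omega)\,d\theta.$$

The integrand is dominated by $\Gamma$. Apply $Q_m$, subtract the mean, and use Fubini's theorem to obtain

$$\rho_m(\psi_c)\le C_1\sup_{\theta\in\Upsilon}\rho_m(h'(\theta,\cdot)).\tag{18}$$

The right side does not depend on $c$. Part (b) follows from (16), (17) and (18).

For (c), apply (16) to each term of (3). This gives $\rho_m(\psi_c)\le Cm^{-\gamma}/c$, so (17) is in $O(n^{-\gamma}/c_n+c_n^{\beta-1})$. Substitute the stated values of $c_n$, taking $\gamma\ge1-\epsilon$ under A2($\infty$). ∎

Under A2($\infty$), part (b) gives $O(n^{-1+\epsilon})$ for forward differences with $c_n=1/n$. If $\alpha$ has three continuous derivatives, it gives the same for central differences with $c_n=n^{-1/2}$. Part (c) then gives $O(n^{-2/3+\epsilon})$ for central differences with $c_n=n^{-1/3}$.

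## 4. Optimality of the exponents

The bounds in parts (b) and (c) of Theorem 2 depend on the model only through the constants in A2 and a bound on $|\alpha^{(\beta)}|$. They are therefore uniform over classes of models, and can be compared with worst-case lower bounds.

An *$N$-run procedure* evaluates $h$ at no more than $N$ points $(\theta,\omega)$ and returns an estimate. It may be randomized, and it may choose each point in the light of the earlier results. For a fixed difference formula, $Z_n^{\rm D}$ is such a procedure with $N$ proportional to $n$. The next proof follows the averaging method of Bakhvalov (1959).

THEOREM 3. *Let $\Upsilon=(-1,1)$ and $\theta_0=0$. For every $N$-run procedure, each of the following classes contains a model on which the mean square error $R$ satisfies the stated bound.*

*a) Models satisfying* A1 *with $\Gamma=1$, with $\alpha$ linear, and with each $h'(\theta,\cdot)$ computed by a linear tree of depth at most 3 with leaves of size at most 1: $R\ge\frac12(2N)^{-2}$.*

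*b) Models with $\alpha$ smooth, $|\alpha^{(\beta)}|\le1$, and each $h(\theta,\cdot)$ computed by such a tree: $R\ge\frac12(2N)^{-2+2/\beta}$.*

*c) Models satisfying* A1 *with $\Gamma=1$, with $\alpha$ linear, and with $\{h'(\theta,\cdot)\}$ satisfying* A2($\lambda$) *for $B=D=1$: $R\ge\frac12(4N)^{-1-2\lambda/\ln2}$.*

PROOF. We bound the average error over a random choice of model. By conditioning on its internal randomness, we may take the procedure to be deterministic.

Divide $[0,1)$ into $2N$ equal half-open intervals. Choose one of them, $\Delta$, uniformly, and choose an independent symmetric sign $S$. Let

$$h(\theta,\omega)=S\,g(\theta)\,I(u_1\in\Delta),\qquad\text{so that}\qquad\alpha(\theta)=\frac{S\,g(\theta)}{2N}.$$

Both $h$ and $h'$ are computed with one read and two tests. When all its observations are zero, the procedure visits at most $N$ intervals and returns some number $y$. With probability at least $1/2$, $\Delta$ is not among these intervals, and the procedure returns $y$ whatever the value of $S$. The average squared error is thus at least $\frac12(g'(0)/(2N))^2$. Take $g(\theta)=\theta$ for (a), and $g(\theta)=\sin((2N)^{1/\beta}\theta)$ for (b).

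For (c), choose $p$ with $2N\le2^p<4N$, and divide $[0,1)$ into $2^p$ equal intervals $\Delta_j$. With independent symmetric signs $S_j$, let

$$h(\theta,\omega)=\theta f(\omega),\qquad f(\omega)=e^{-\lambda p}\sum_jS_j\,I(u_1\in\Delta_j).$$

Bisection computes $f$ at depth $p+1$. Hence A2($\lambda$) holds with $f_k=0$ for $k\le p$ and $f_k=f$ for $k>p$. Each run reveals at most one sign. Given the observations, at least $2^{p-1}$ signs remain independent and symmetric. The conditional variance of $\alpha'(0)=e^{-\lambda p}2^{-p}\sum_jS_j$ is therefore at least $e^{-2\lambda p}2^{-p-1}$, which gives the bound. ∎

The classes in (a) and (b) satisfy A2($\infty$) with common constants, by Lemma 1. So the exponents $1$ and $1-1/\beta$ in Theorem 2 cannot be increased. Part (c) with $\lambda=0$ shows that the $o(1/n)$ statement cannot be made uniform under A1 alone. For small $\lambda$ and $B=D=1$, part (c) and (15) show that the best exponent exceeds $1/2$ by an amount of exact order $\lambda$. We do not claim that (15) is sharp for finite $\lambda$.

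## 5. Examples

### 5.1. Mean system time in an M/M/1 queue

Inversion makes an exponential variate a nonlinear function of its uniform, so we generate it differently. Call a linear tree a *linear generator* if its output $Y$ is affine on each cell and has a density, and if its number of steps $\tau$ has all exponential moments and satisfies $0\le Y\le C2^\tau$.

The method of Marsaglia (1961) is of this kind. Let $G$ and $K$ be independent, with

$$P[G=j]=(1-e^{-1})e^{-j}\quad(j\ge0),\qquad P[K=k]=\frac1{(e-1)\,k!}\quad(k\ge1).$$

With further independent uniforms $U_1,U_2,\ldots$, put

$$Y=G+\min(U_1,\ldots,U_K).\tag{19}$$

The minimum exceeds $x\in[0,1]$ with probability $(e^{1-x}-1)/(e-1)$. It therefore has the law of the fractional part of a standard exponential variate, and $Y$ is standard exponential.

We obtain $G$ by comparing one uniform with the thresholds $1-e^{-j}$. We first find $p=\lfloor\log_2(G+1)\rfloor$ with $p+1$ tests, and then $G$ with $p$ bisection tests. We obtain $K$ from another uniform with $K$ tests. The minimum takes $K$ reads and $K-1$ tests. Thus $\tau=2p+3K+2$ and $Y\le G+1\le2^\tau$. All exponential moments of $\tau$ are finite, because $G$ has all moments and $K$ has all exponential moments.

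Now generate $Y_1,\ldots,Y_{2t}$ by (19), from disjoint sets of coordinates. Take service times $S_j=\theta Y_j$ and interarrival times $A_j=Y_{t+j}$, and let the closure of $\Upsilon$ be a compact subset of $(0,\infty)$. The system times and the cost are

$$X_0=0,\qquad X_j=S_j+\max(0,X_{j-1}-A_j),\qquad h(\theta,\omega)=\frac1t\sum_{j=1}^tX_j.\tag{20}$$

As a random function of $\theta$, this cost has the same law as in the first numerical example of L'Ecuyer and Perron.

Each $X_j$ is a maximum of finitely many affine functions of $\theta$, with slopes between $0$ and $\Gamma=Y_1+\cdots+Y_t$. At any given $\theta$, the ties $X_{j-1}=A_j$ have probability zero. Hence A1 holds, and almost surely $X_j'=Y_j+X_{j-1}'I(X_{j-1}>A_j)$.

Run the $2t$ generators and then make the $t$ comparisons in (20). Given the earlier outcomes, each comparison is an affine test. The depth $T=t+\tau_1+\cdots+\tau_{2t}$ does not depend on $\theta$ and has all exponential moments. The output $h'$ is affine on each cell and bounded by $t2^T$. Lemma 1 gives A2($\infty$). Finally, $\alpha$ is infinitely differentiable, as one sees by differentiating under the expectation in

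$$\alpha(\theta)=E\big[h(1,\omega)\,\theta^{-t}e^{(1-1/\theta)\Gamma}\big].\tag{21}$$

By Theorem 2(b), forward and central FDC both attain the rate $O(n^{-1+\epsilon})$, for every fixed $t$.

### 5.2. Discontinuous costs without smoothing

In the same queue, take $h(\theta,\omega)=t^{-1}\sum_{j=1}^tI(X_j>L)$ for a threshold $L>0$. The IPA estimator is now zero. The tree for $h$ needs $t$ more tests, and its leaves are constants in $[0,1]$, so A2($\infty$) holds for $h$. Formula (21) remains valid.

Theorem 2(c) therefore applies with every $\beta$. Central differences attain $O(n^{-2/3+\epsilon})$. For any given $\epsilon>0$, a formula of sufficiently high index attains $O(n^{-1+\epsilon})$.

The same conclusions hold for the derivative with respect to $L$. Indeed, a change of time unit turns $1/L$ into a common scale parameter of the $2t$ variates, so the expectation is smooth in $L$. They also hold for the race $h(\theta,\omega)=I(\theta Y_1<Y_2)$, for which $\alpha(\theta)=1/(1+\theta)$.

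### 5.3. General service and interarrival densities

Other distributions can be handled by a change of measure. Let the service and interarrival times have densities $g(\theta,x)$ and $g_0(x)$ on $[0,\infty)$. Assume that these are twice continuously differentiable in all their arguments, up to $x=0$. Assume also that they and their derivatives of order at most two are bounded in absolute value by $Ce^{-x}$. Any other exponential decay rate reduces to this one by a change of time unit.

Generate each $S_j$ and $A_j$ as $G+U$, with $G$ as above and $U$ a new uniform. This is a linear generator with density $g_*(x)=(1-e^{-1})e^{-\lfloor x\rfloor}$. Let $h_*(\omega)$ be either of the two queueing costs, computed from these variates, and put

$$H(\theta,\omega)=h_*(\omega)\prod_{j=1}^t\frac{g(\theta,S_j)}{g_*(S_j)}\,\frac{g_0(A_j)}{g_*(A_j)}.$$

Then $E[H(\theta,\omega)]=\alpha(\theta)$. The first two derivatives of $H$ in $\theta$ are bounded by $Ch_*$, which is square-integrable. So A1 holds for $H$, and $\alpha$ is twice continuously differentiable.

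On each cell, every density ratio and its derivative in $\theta$ are functions of one uniform, with bounded values and slopes. By (8), they have bounded size. Since $H'$ is a sum of $t$ products of such factors with $h_*$, its leaves have size at most $C2^T$. By Lemma 1 and Theorem 2(b), forward differences of $H$ with $c_n=1/n$ attain $O(n^{-1+\epsilon})$ for both costs.

### 5.4. A fixed time horizon with a random number of events

Consider a system with finitely many states, a fixed initial state, and $d$ clocks, observed over the time interval $[0,t]$. Let $\Upsilon$ be bounded. When clock $j$ is started, it receives the lifetime $\sigma_j(\theta)Y$. Here $\sigma_j$ is positive and continuously differentiable on the closure of $\Upsilon$. The variate $Y$ is produced from unread uniforms by a linear generator attached to that clock and independent of $\theta$.

The first active clock to expire triggers an event. The next state is chosen by comparing an unread uniform with cumulative probabilities, which depend on the current state and the event and are continuous in $\theta$. Clocks are then started or cancelled as the new state requires, with at most $d$ starts. The rule that assigns coordinates of $\omega$ to these tasks does not involve $\theta$. The cost is the integral of a state-dependent rate, plus a cost for each transition and a terminal cost, with coefficients independent of $\theta$.

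We claim that both $\{h(\theta,\cdot)\}$ and $\{h'(\theta,\cdot)\}$ satisfy A2($\infty$). Expiry times are affine along each branch, so the simulation is a linear tree, in general of infinite depth.

Let $N_t$ be the number of events in $[0,t]$. Let $V_1,V_2,\ldots$ be the lifetimes in order of generation, and $\tau_1,\tau_2,\ldots$ their numbers of steps. Extend both sequences by dummy draws after the run ends. Conditionally on the past, and uniformly in $\theta$, the probability that $V_l\le\delta$ is at most some $p(\delta)\le1$ that tends to $0$ with $\delta$. Likewise, the conditional mean of $e^{\mu\tau_l}$ is at most some $C_\mu<\infty$.

The completed lifetimes of one clock occupy disjoint time intervals. So at most $dt/\delta$ events in $[0,t]$ are triggered by lifetimes longer than $\delta$. The first $k$ events are triggered by distinct lifetimes among $V_1,\ldots,V_{dk}$. If $k\ge2dt/\delta$ and $N_t\ge k$, at least $k/2$ of these lifetimes are at most $\delta$. A union bound over subsets gives

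$$P[N_t\ge k]\le2^{dk}p(\delta)^{k/2},\qquad k\ge2dt/\delta.\tag{22}$$

The depth satisfies $T\le C(N_t+1)+\sum_{l\le d(N_t+1)}\tau_l$. By the Cauchy–Schwarz inequality,

$$E[e^{\mu T}]\le\sum_{k\ge0}e^{\mu C(k+1)}\,C_{2\mu}^{\,d(k+1)/2}\,P[N_t=k]^{1/2}.$$

For each $\mu$, taking $\delta$ small enough in (22) bounds this sum uniformly in $\theta$.

On each cell, $h$ is affine and bounded by $C(1+T)$. Each new lifetime has a density given the past, so its expiry time almost surely differs from $t$ and from those already scheduled. Almost surely, no routing uniform equals a threshold either. Hence, for a given $\theta$, the same branch is almost surely followed at all nearby parameter values. Each event time is a sum of at most $N_t$ lifetimes. It follows that $h'$ agrees almost surely with an output that is affine on each cell and bounded by $C(1+T)^22^T$. Lemma 1, with $D=4$, proves the claim.

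Consequently, whenever such a system satisfies A1 and $\alpha$ is twice continuously differentiable, forward FDC attains $O(n^{-1+\epsilon})$.

If the lifetimes are exponential, and the $\sigma_j$ and the routing probabilities are infinitely differentiable, then the state process is a finite Markov chain with a smooth generator matrix. In that case $\alpha$ is infinitely differentiable. Theorem 2(c) then gives $O(n^{-1+1/\beta+\epsilon})$ for every $\beta$, whether or not IPA applies.

## 6. Conclusion

The rate $n^{-1/2}$ shared by IPA and FDC comes from averaging independent replications. With the sampling scheme (5)–(6), both estimators improve on it under A1, provided that $\alpha$ is smooth enough and the difference interval is suitably chosen. Under A2($\infty$) as well, both reach $O(n^{-1+\epsilon})$. FDC needs only evaluations of the cost, and under the conditions of Theorem 2(c) it can beat $n^{-1/2}$ even when the sample paths jump.

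These results are asymptotic and assume exact arithmetic. The constants in our bounds grow quickly with the length of a run, and we have made no numerical experiments to find the sample sizes at which the gain appears. The median is in general biased, and we prove no central limit theorem for it. Finally, Lemma 1 does not cover variates generated by nonlinear inversion. Theorem 2(a) still applies to such simulations, but we have not shown that these estimators attain a rate near $1/n$ there.
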